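\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{ex}[theo]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Narrowest Confidence Bands for Partially\\ Observed Functional Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Simultaneous confidence bands for the mean of a partially observed functional time series can have width of order $N^{-1/2}$. We determine the best constant in this rate and construct a band that attains it. The curves are stationary, non-degenerate and geometrically weakly dependent, with four moments and H\"older continuity in mean square. The missingness scheme is ergodic, is independent of the curves, and records neighbouring arguments together with positive frequency. It need not be mixing, and no curve need ever be complete. The optimal width is a quantile of the supremum of a Gaussian process, which is obtained by a projection in the long-run covariance. Optimality holds among all procedures, in the local minimax sense over weak neighbourhoods of the unknown joint law. For Gaussian curves with summable maximal correlations it persists when everything except the mean is known. The usual band around the available-case mean is strictly wider whenever curves can be observed in part and the spectral densities are bounded away from zero. In an example that we solve in closed form, it is wider by an arbitrarily large factor.
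\end{abstract}

\section{Introduction}

A sensor that runs for $N$ days produces curves $X_1(\cdot),\ldots,X_N(\cdot)$, from which pieces are missing whenever the sensor is down. The standard estimator of the mean function $\mu(\cdot)$ averages, at each argument $t$, those curves that were recorded at $t$ \citep{kraus}. We call it the available-case mean. It makes no use of the fact that the values before and after an outage, and those on adjacent days, say a good deal about what was missed.

Simultaneous confidence bands (SCBs) for such data are recent. \citet{lieblreimherr} cover independent fragments, and \citet{sun} cover dependent curves with independent missingness. \citet{bk} allow serial dependence in both the curves and the outages. They interpolate intervals around the available-case mean and obtain a width of the optimal order $N^{-1/2}$. For fully observed independent curves, \citet{bastian} also studies how to distribute the width over the domain. A separate literature reconstructs the missing parts of individual curves \citep{kneip}. This leaves a basic question. How narrow can a valid band be if all information in the record is used?

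Our first contribution is the answer. \textit{We identify a Gaussian process $W^*$ whose supremum determines the smallest asymptotic width of any honest band.} The bound is local minimax over weak neighbourhoods of the joint law of curves and outages. It holds at every law with non-degenerate, geometrically weakly dependent curves that have four moments and are H\"older continuous in mean square. The outages must be ergodic and independent of the curves, and they must leave neighbouring arguments jointly observed with positive frequency. Efficiency theory for incomplete data is well developed for independent vectors, a positive fraction of which are complete \citep{rrz,berrett}. Here there is only one dependent record, it is never complete, and there are infinitely many missingness patterns.

Second, \textit{we construct one band that attains the bound at all of these laws.} It needs no model for the curves or the outages, and no smoothness of conditional expectations. Its coverage is asymptotically exact even conditionally on the realized missingness pattern, uniformly over all patterns with the joint observation property above.

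Third, \textit{we show that the available-case band is inefficient as soon as curves can be observed in part}, provided the spectral densities are bounded away from zero. For Gaussian curves with summable maximal correlations we also identify the covariance of $W^*$ with the inverse Fisher information rate. This gives a closed formula for Ornstein--Uhlenbeck noise in the waiting time model of \citet{bk}. There the ratio of the two widths is unbounded, even when the proportion of missing data is held fixed.

Section \ref{sec:theory} contains the method and the main results, and Section \ref{sec:ou} the closed-form comparison. The theorems are proved in the Supplement.

\subsection{Notation}

We write $|\cdot|_\infty$ for the supremum norm, $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $p$-norm of a random variable and $\preceq$ for the positive semidefinite order. Lipschitz constants refer to the $\ell^1$-distance, and $0/0=0$. Let $D_j=\{0,2^{-j},\ldots,1\}$ and $D=\bigcup_jD_j$. Consecutive points of $D_j$ are \emph{neighbours of level $j$}. A \emph{site} is a pair $u=(i,t)\in\Z\times D$, and $X(u)=X_i(t)$. For a finite set $F$ of sites, $X_F=(X(u))_{u\in F}$, and $F+i$ is the translate of $F$ by $i$ days. The operator $T$ shifts a random variable by one day.

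\section{Mathematical Theory}\label{sec:theory}

We first define the process $W^*$ and then construct a band whose width it governs. Afterwards we show that this width cannot be improved.

\subsection{The model and the efficient limit}

Let $X_i=G((\eta_{i+j})_{j\in\Z})$, where the $\eta_j$ are i.i.d.\ and $G$ is a measurable map into $\mathcal C[0,1]$. Write $X_i=\mu+\eps_i$ with $\mu=\E X_0$. The indicators $O_i(t)\in\{0,1\}$ form a process that is independent of $X$. We observe $O(u)$ and $O(u)X(u)$ at all sites of the days $1,\ldots,N$. Working on $D$ avoids measurability problems, and it loses nothing when the observed sets are unions of non-degenerate intervals.

Put $\hat\pi(s,t)=N^{-1}\sum_{i=1}^NO_i(s)O_i(t)$, $\hat\pi(t)=\hat\pi(t,t)$ and $J=\lceil\log^2N\rceil$. For an integer $K\ge2$, let $\mathcal E_N(K)$ be the set of missingness patterns with
\[
\hat\pi(s,t)\ge1/K\quad\text{for all neighbours $s,t$ of the levels }K,\ldots,J.
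\]
We use the following assumptions.
\begin{enumerate}
\item[(A)] (Moments) $\E|X_0|_\infty^4\le K^4$.
\item[(B)] (Continuity) $\|X_0(t)-X_0(s)\|_2\le K|t-s|^{1/K}$ for all $s,t$.
\item[(C)] (Weak dependence) For all $t$ and $m\ge0$,
\[
\big\|X_0(t)-\E[X_0(t)\mid\eta_{-m},\ldots,\eta_m]\big\|_1\le Ke^{-m/K}.
\]
\item[(D)] (Non-degeneracy) The kernel $\sigma_\eps(s,t)=\sum_{l\in\Z}\E[\eps_0(s)\eps_l(t)]$ satisfies $\max_t\sigma_\eps(t,t)\ge1/K$.
\item[(E)] (Missingness) The sequence $(O_i)$ is stationary and ergodic, and $\PR(\mathcal E_N(K))\to1$.
\end{enumerate}
Let $\mathcal M(K)$ be the set of laws of $X$ that satisfy (A)--(D), and $\mathcal P(K)$ the set of joint laws that satisfy (A)--(E). These sets increase with $K$, and we put $\mathcal P=\bigcup_K\mathcal P(K)$. Our procedure does not use $K$. By (E), $\pi(s,t)=\E[O_0(s)O_0(t)]$ is at least $1/K$ for neighbours of level at least $K$, and $\pi(t)=\pi(t,t)\ge1/K$ on $D$.

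\begin{rem}(Discussion of Assumptions)
Condition (C) follows from geometric decay of the physical dependence measure of \citet{wu}, and it also admits two-sided filters. The assumptions of \citet{bk} imply (A)--(E), provided their increment condition is also imposed at lag zero. For (E), this follows from an $m$-dependent approximation, Hoeffding's inequality and a union bound. Unlike that paper, we require neither weak dependence nor continuity of the indicators.
\end{rem}

\begin{ex}(Missingness schemes)
Suppose that $(O_i)$ is stationary and ergodic, and that every sufficiently short interval is entirely observed with positive probability. Then (E) holds for some $K$, by the ergodic theorem applied to the finitely many cells of one grid $D_j$. This covers on/off schemes with heavy-tailed repair times, and schemes that record only a short stretch of each curve.
\end{ex}

Let $O_F=\prod_{u\in F}O(u)$ and $p_F=\E O_F$. Take finite sets of sites $F\subset B$ and a function $h$. The mean of $h(X_F)$ can be estimated from all translates of $F$ that were observed, or only from those for which the translate of $B$ was observed as well. The difference of the two averages estimates zero, and so it can serve as a control variate. Our results say that these differences exhaust all possible improvements.

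To make this precise, call a function $a$ of finitely many indicators $O(u)$ a \emph{weight}. For Lipschitz $h$, write $\tilde h=h(X_F)-\E h(X_F)$. On the linear span of the variables $a\tilde h$, consider the long-run covariance
\begin{equation}\label{e:ip}
\langle a\tilde h,a'\tilde h'\rangle=\sum_{l\in\Z}\E[a\,T^la']\;\E[\tilde h\,T^l\tilde h'].
\end{equation}
The series converges absolutely by (A) and (C). Factoring out null elements and completing gives a Hilbert space $\HH$. A \emph{contrast} is a variable $a\tilde h$ such that
\[
\E a=0\qquad\text{and}\qquad a=0\ \text{ unless }\ O_F=1.
\]
Let $\mathcal K\subset\HH$ be the closed span of the contrasts, and $\Pi$ the orthogonal projection onto $\mathcal K$. With $\phi_t=O_0(t)\eps_0(t)/\pi(t)$, define
\begin{equation}\label{e:sigma}
\sigma(s,t)=\langle\phi_s,\phi_t\rangle,\qquad\sigma^*(s,t)=\langle\phi_s-\Pi\phi_s,\phi_t-\Pi\phi_t\rangle .
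\end{equation}
Let $W$ and $W^*$ be centred Gaussian processes on $D$ with these covariances. The first is the finite-dimensional limit of the available-case mean.\footnote{\citet{bk} write this covariance in terms of $O_iX_i$ rather than $O_i\eps_i$. The two versions agree when $\mu=0$. Since the estimation error does not depend on $\mu$, we use the centred version in all comparisons.} The second extends to a non-zero random element of $\mathcal C[0,1]$, by Lemma \ref{lem:cont}.

Throughout, we fix $\alpha\in(0,1)$ and a positive continuous function $w$ that describes the shape of the band. We write
\[
\Phi^*(x)=\PR(|W^*/w|_\infty\le x),\qquad q^*=(\Phi^*)^{-1}(1-\alpha).
\]

\subsection{An efficient simultaneous confidence band}

For each finite $F$, fix a countable set of $1$-Lipschitz functions on $\R^F$ that is dense among all such functions under pointwise convergence. Include the identity if $|F|=1$. Choose integers $k=k_N\to\infty$ and finite lists $\mathcal D_N$ of triples $(F,B,h)$, where $F\subset B\subset\{0,\ldots,k\}\times D_k$ and $h$ is taken from the countable set. We require three properties, which can be met by letting $k$ grow slowly:
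\begin{itemize}
\item every fixed triple with sites on non-negative days belongs to $\mathcal D_N$ for all large $N$;
\item $\mathcal D_N$ contains $(\{(0,t)\},\{(0,s),(0,t)\},\mathrm{id})$ for every ordered pair of neighbours $s,t$ of level at most $k$;
\item $|\mathcal D_N|=N^{o(1)}$, so that also $2^k=N^{o(1)}$.
\end{itemize}
Set $O_i\equiv0$ for $i>N$, and let $\hat p_F=N^{-1}\sum_{i=1}^NO_{F+i}$. With each $t\in D_k$ and each triple in $\mathcal D_N$ we associate, respectively,
\begin{equation}\label{e:weights}
\begin{aligned}
a_i&=O_i(t)/\hat\pi(t),&h_i&=X_i(t)\quad(\text{here }F=\{(0,t)\}),\\
a_i&=\hat p_FO_{B+i}-\hat p_BO_{F+i},\qquad&h_i&=h(X_{F+i}).
\end{aligned}
\end{equation}
The averages $N^{-1}\sum_ia_ih_i$ from the first line form the available-case mean $\hat\mu$ on $D_k$. Those from the second line form a vector $\hat c$ of empirical contrasts.

Let $\bar h$ be the average of $h_i$ over all $i$ with $O_{F+i}=1$. Stack the variables $a_i(h_i-\bar h)$ into a vector $\hat\xi_i$. Split $\{1,\ldots,N\}$ into consecutive batches $I_l$ of length $\lceil\sqrt N\rceil$, of which the last may be shorter, and put
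\begin{equation}\label{e:A}
\begin{aligned}
\hat\Omega&=\frac1N\sum_l\Big(\sum_{i\in I_l}\hat\xi_i\Big)\Big(\sum_{i\in I_l}\hat\xi_i\Big)^\top,\\
\hat A&=\big(\mathrm{Id},\ -\hat\Omega_{12}(\hat\Omega_{22}+2^{-k}\mathrm{Id})^{-1}\big).
\end{aligned}
\end{equation}
The indices $1$ and $2$ refer to the two lines of \eqref{e:weights}. On $D_k$, our estimator is
\[
\hat\mu^*=\hat A\binom{\hat\mu}{\hat c}.
\]
It is extended to the levels $j=k+1,\ldots,J$ in turn. For $t\in D_j\setminus D_{j-1}$ and $s=t-2^{-j}$, we set
\begin{equation}\label{e:Delta}
\hat\mu^*(t)=\hat\mu^*(s)+\hat\Delta(s,t),\qquad
\hat\Delta(s,t)=\sum_{i=1}^N\frac{O_i(s)O_i(t)}{N\hat\pi(s,t)}\{X_i(t)-X_i(s)\}.
\end{equation}
Between the points of $D_J$ we interpolate linearly. Finally, let $\hat q$ be the $(1-\alpha)$-quantile of $\max_{t\in D_k}|\widehat W(t)|/w(t)$, where $\widehat W\sim\mathcal N(0,\hat A\hat\Omega\hat A^\top)$. The band is
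\begin{equation}\label{e:band}
\hat C^\pm(t)=\hat\mu^*(t)\pm\hat q\,w(t)N^{-1/2}.
\end{equation}

To describe its behaviour near a law $P\in\mathcal P$, we write $Q_N\to P$ if, for some $K$:
\begin{itemize}
\item all $Q_N$ belong to $\mathcal P(K)$, and $Q_N(\mathcal E_N(K))\to1$;
\item for every finite $F$, the law of $X_F$ under $Q_N$ converges weakly to its law under $P$, and $\hat p_F\to P(O_F=1)$ in $Q_N$-probability.
\end{itemize}
The constant sequence $Q_N=P$ qualifies. Under $Q_N$, the symbol $\mu$ denotes the mean of $Q_N$, whereas $W^*$, $\Phi^*$ and $q^*$ always refer to $P$.

\begin{theo}\label{t:upper}
The band \eqref{e:band} has the following properties.
\begin{itemize}
\item[i)] For every $K$, the probability that $\hat C^-\le\mu\le\hat C^+$ on $[0,1]$ converges to $1-\alpha$, uniformly over all laws in $\mathcal M(K)$ and all non-random missingness patterns in $\mathcal E_N(K)$.
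\item[ii)] If $P\in\mathcal P$ and $Q_N\to P$, then $\hat q\le q^*+o_{Q_N}(1)$ and, for all $x>0$,
\[
\liminf_{N\to\infty}Q_N\big(\sqrt N|(\hat\mu^*-\mu)/w|_\infty\le x\big)\ge\Phi^*(x).
\]
\item[iii)] Under every $P\in\mathcal P$, we have $\sqrt N(\hat\mu^*-\mu)\overset d\to W^*$ in $\mathcal C[0,1]$, and $\hat q\to q^*$ in probability.
\end{itemize}
\end{theo}

\subsection{Optimality among all procedures}

A sequence of bands is \emph{honest at $P$} if its coverage probability has limit inferior at least $1-\alpha$ along every sequence $Q_N\to P$. By Theorem \ref{t:upper} i), the band \eqref{e:band} is honest at every $P\in\mathcal P$. The next theorem is our main result. Competing procedures may depend on $P$. They only need to be measurable at each $t$, and their suprema are taken over $D$.

\begin{theo}\label{t:lower}
Let $P\in\mathcal P$ and $x,\delta>0$.
\begin{itemize}
\item[i)] For every sequence of estimators $\tilde\mu$ there is a sequence $Q_N\to P$ with
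\[
\limsup_{N\to\infty}Q_N\big(\sqrt N|(\tilde\mu-\mu)/w|_\infty\le x\big)\le\Phi^*(x)+\delta.
\]
\item[ii)] For every sequence of bands $[\tilde C^-,\tilde C^+]$ that is honest at $P$ there is a sequence $Q_N\to P$ with
\[
\liminf_{N\to\infty}Q_N\big(\sqrt N|(\tilde C^+-\tilde C^-)/w|_\infty>2x\big)\ge1-\alpha-\Phi^*(x)-\delta.
\]
The right side is positive if $x<q^*$ and $\delta$ is small.
\end{itemize}
\end{theo}

Together, the two theorems show that $q^*$ is the smallest number $x$ for which an honest band can have half-width at most $(x+o_{Q_N}(1))\,w(\cdot)N^{-1/2}$ along all sequences $Q_N\to P$.

\begin{rem}(Details on Theorem \ref{t:lower})

\textit{I) Proof:} We discretize the curves and cut the series into long independent blocks. Within a block, the efficient statistic is found by linear algebra. The difficulty is to show that it cannot beat $\sigma^*$. This statistic can be huge on rare configurations, so weak dependence does not make its copies in distant blocks nearly uncorrelated. We therefore add an exponentially small quartic penalty to the variance. The penalized solution has enough integrability to be transferred back to the uncut series. It is also exactly efficient for a tilted block law, and the tilt is small enough to preserve geometric dependence.

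\textit{II) Scope:} The least favourable sequences are weakly close to $P$, but they need not be contiguous to it. Their constant $K$ may depend on $x$ and $\delta$. They change the missingness scheme only between the points of a grid whose mesh tends to zero. For Gaussian curves, Theorem \ref{t:gauss} gives the same bound with contiguous alternatives and a known scheme.
\end{rem}

Next we compare with current practice. Let $q\in(0,\infty]$ be the $(1-\alpha)$-quantile of $\sup_D|W|/w$, which determines the width of the available-case band.

\begin{theo}\label{t:strict}
Let $P\in\mathcal P$. Then $\sigma_\eps\preceq\sigma^*\preceq\sigma$ and $q^*\le q$. Suppose in addition that
\begin{equation}\label{e:spec}
\inf_{t,\omega}\sum_{l\in\Z}\E[\eps_0(t)\eps_l(t)]\cos(l\omega)>0,
\end{equation}
and that $\PR(O_0(s)\ne O_0(t))>0$ for some $s,t\in D$. Then $q^*<q$, for every $\alpha$ and $w$.
\end{theo}

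For independent curves, \eqref{e:spec} only says that the variance is positive everywhere.

\begin{rem}(Related Approaches)
The space $\mathcal K$ is a time series analogue of the augmentation space of \citet{rrz}. For independent vectors with non-monotone patterns, \citet{berrett} characterizes the bound through generalized ANOVA decompositions, and attains it using complete cases and smooth conditional laws. \citet{xu} give tractable approximations to the optimal estimating equation.

Our estimator is of GMM type \citep{hansen}, with a growing number of moment conditions as in \citet{newey}. The idea of proving efficiency through finitely supported laws in a weak neighbourhood is due to \citet{chamberlain}, for independent data. For strongly mixing series and a finite vector of moment restrictions, a recent preprint shows that the GMM bound applies beyond the GMM class \citep{gmm}. Our problem has infinitely many restrictions and need not be mixing. Moreover, every perturbation must come from a complete series that is independent of the outages. Estimating a mean from its increments, as in \eqref{e:Delta}, is close to \citet{lieblrameseder}, and interpolation from a fine grid follows \citet{bk}.
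\end{rem}

\subsection{Gaussian curves and the information rate}

Suppose now that $X$ is Gaussian. For $g\in\mathcal C[0,1]$ and a site $u=(i,t)$, write $g(u)=g(t)$. Given the missingness pattern, the Fisher information for $\theta$ in the model with mean $\mu+\theta g$ is
\[
I_N(g)=\sup_c\Big\{2\sum_uc_ug(u)-\sum_{u,u'}c_uc_{u'}\E[\eps(u)\eps(u')]\Big\},
\]
where $c$ ranges over finitely supported vectors on the observed sites. Let $\|g\|_*\in[0,\infty]$ be the norm in the reproducing kernel Hilbert space of $\sigma^*$. Let $\varrho(m)$ be the largest correlation between linear combinations of $(X_i)_{i\le0}$ and of $(X_i)_{i\ge m}$.

\begin{theo}\label{t:gauss}
Let $P\in\mathcal P$, with $X$ Gaussian and $\sum_m\varrho(m)<\infty$.
\begin{itemize}
\item[i)] For all $g\in\mathcal C[0,1]$, we have $I_N(g)/N\to\|g\|_*^2$ in probability, and $\E I_N(g)/N\to\|g\|_*^2$.
\item[ii)] In Theorem \ref{t:lower}, $Q_N$ can be taken as the law under $P$ of $(X+g_N/\sqrt N,O)$, where $(g_N)$ is a bounded sequence in a finite-dimensional space.
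\end{itemize}
\end{theo}

Thus a statistician who knows the noise distribution and the law of the outages cannot improve on \eqref{e:band}, which uses neither.

\section{A Comparison in Closed Form}\label{sec:ou}

Our results are asymptotic. We have no rate for the convergence of $\hat q$, and we do not study the choice of $\mathcal D_N$ in finite samples. The limiting gain, however, can be computed.

Let $X_i(t)=\mu(t)+U(i+t)$, where $\mu$ is H\"older continuous and $U$ is the stationary Ornstein--Uhlenbeck process with covariance $e^{-\beta|x|}$. The sensor alternates between exponential working periods with rate $\lambda_1$ and outages distributed as $L>0$, where $\E L<\infty$. All periods are independent, and we take the stationary version. The sensor works with probability $\pi_0=1/(1+\lambda_1\E L)$, and outages begin at rate $\pi_0\lambda_1$. The assumptions of Theorem \ref{t:gauss} hold.

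\begin{prop}
In this model, $\sigma^*(s,t)=\sum_{\omega\in2\pi\Z}\cos(\omega(t-s))/\mathcal I(\omega)$, where
\[
\mathcal I(\omega)=\pi_0\Big\{\frac{\beta^2+\omega^2}{2\beta}+\lambda_1\,\E\,\frac{\cosh\beta L-\cos\omega L}{\sinh\beta L}\Big\}.
\]
If $L$ is exponential with rate $\lambda_2$, and $\lambda=\lambda_1+\lambda_2\to\infty$ with $\beta$ and $\pi_0\in(0,1)$ fixed, then $q/q^*\to\infty$.
\end{prop}

\begin{proof}
Two consecutive days are complete with positive probability. Hence $\E I_N(g)=\infty$ unless $g$ extends to a periodic function with square integrable derivative. For such $g$, the Markov property splits $I_N(g)$ into one bounded initial term and a sum over periods. A working period contributes $(2\beta)^{-1}\int(g'+\beta g)^2$. An outage $(x,x+L)$ contributes the information in one Gaussian transition. Theorem \ref{t:gauss} and Campbell's formula give
\[
\|g\|_*^2=\frac{\pi_0}{2\beta}\int_0^1(g'+\beta g)^2+\pi_0\lambda_1\,\E\int_0^1\frac{(g(x+L)-e^{-\beta L}g(x))^2}{1-e^{-2\beta L}}\,dx .
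\]
By Parseval's identity, this is $\sum_\omega\mathcal I(\omega)|g_\omega|^2$, where the $g_\omega$ are the Fourier coefficients of $g$. Since $\mathcal I(\omega)$ is of order $1+\omega^2$, the formula for $\sigma^*$ follows.

The Fourier coefficients of $\sigma_\eps$ are $2\beta/(\beta^2+\omega^2)$. Thus $\sigma^*\preceq\sigma_\eps/\pi_0$, and $q^*$ is bounded in $\lambda$. On the other hand, for exponential outages,
\[
\sigma(s,t)=\sigma_\eps(s,t)+\frac{1-\pi_0}{\pi_0}\sum_{l\in\Z}e^{-(\beta+\lambda)|t-s+l|}.
\]
On any finite subset of $[0,1)$, the second kernel converges to $(1-\pi_0)/\pi_0$ times the identity matrix. Hence $q\to\infty$.
\end{proof}

\newpage
\appendix
\section{Supplementary Material}

Unless stated otherwise, constants $C$ depend only on $K$. We put $\vartheta=1/(2K)$. For points $t_1,\ldots,t_d\in D$, we write $\phi=(\phi_{t_j})_{j\le d}$ and $\Sigma^*=(\sigma^*(t_i,t_j))_{i,j\le d}$. Then $y^\top\Sigma^*y$ is the squared distance of $y^\top\phi$ from $\mathcal K$. The symbol $\equiv$ denotes equality modulo $\mathcal K$.

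We use two standard facts about centred Gaussian processes. By Anderson's inequality, the probability of a closed symmetric convex set does not increase if the process is shifted or its covariance is enlarged. The norm of a non-zero Gaussian element of $\mathcal C[0,1]$ has a continuous distribution function that is strictly increasing on $[0,\infty)$ \citep{gmr}.

\subsection{Lemmas about Long-Run Covariances}

\begin{lem}\label{lem:cov}
Assume (A)--(C).
\begin{itemize}
\item[(i)] Let $h,h'$ be $1$-Lipschitz functions of at most $r$ sites from the days $0,\ldots,k$. Then $\|\tilde h\|_4\le Cr$,
\[
\big\|\tilde h-\E[\tilde h\mid\eta_{-m},\ldots,\eta_{k+m}]\big\|_2\le Cre^{-m/C}
\]
and $|\E[\tilde h\,T^l\tilde h']|\le Cr^2e^{-(|l|-k)_+/C}$.
\item[(ii)] For all $s,t,t'$, we have $\sum_l|\E[(\eps_0(t)-\eps_0(s))\eps_l(t')]|\le C|t-s|^\vartheta$. Hence, for a finite set $I$ and numbers $|a_i|\le K$,
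\[
\Var\sum_{i\in I}a_i(\eps_i(t)-\eps_i(s))\le C|I|\,|t-s|^\vartheta.
\]
\item[(iii)] If $h_n\to h$ pointwise with bounded Lipschitz constants, then $a\tilde h_n\to a\tilde h$ in $\HH$ for every weight $a$.
\end{itemize}
\end{lem}

\begin{proof}
The inequality $\|Y\|_2\le\|Y\|_1^{1/3}\|Y\|_4^{2/3}$ turns (C) into an $L^2$ bound. This gives the first two claims of (i). For the third, approximate both factors by conditional expectations on disjoint windows. Each term in (ii) is bounded by $C|t-s|^{1/K}$ and by $Ce^{-|l|/C}$, and hence by the geometric mean of these bounds. In (iii), we have $\tilde h_n\to\tilde h$ in $L^2$, and (i) permits dominated convergence in \eqref{e:ip}.
\end{proof}

The next lemma lets us compare a statistic of a finite sample with $\sigma^*$.

\begin{lem}\label{lem:transfer}
\begin{itemize}
\item[(i)] Let $a_1,\ldots,a_n$ be weights with $a_i=0$ unless $O_{F+i}=1$. Then
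\[
\sum_ia_iT^i\tilde h\equiv\Big(\sum_i\E a_i\Big)O_F\tilde h/p_F.
\]
\item[(ii)] For every centred, square integrable, stationary sequence $(\zeta_i)$ and every integer $M\ge1$,
\[
\limsup_{n\to\infty}\frac1n\Big\|\sum_{i=1}^n\zeta_i\Big\|_2^2\le M\sum_{l\in\Z}|\E\zeta_0\zeta_{lM}|.
\]
\end{itemize}
\end{lem}

\begin{proof}
A variable and its shifts coincide in $\HH$. So the left side of (i) equals $a\tilde h$ with $a=\sum_iT^{-i}a_i$, and $(a-O_F\E a/p_F)\tilde h$ is a contrast. For (ii), split the sum into residue classes modulo $M$. Each class has variance at most $\lceil n/M\rceil\sum_l|\E\zeta_0\zeta_{lM}|$. Now apply the triangle inequality.
\end{proof}

\begin{lem}\label{lem:cont}
For $P\in\mathcal P(K)$, the process $W^*$ extends to a random element of $\mathcal C[0,1]$. Its covariance is H\"older continuous and satisfies $\sigma_\eps\preceq\sigma^*\preceq\sigma$.
\end{lem}

\begin{proof}
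For neighbours $s,t$ of level $j\ge K$, Lemma \ref{lem:transfer} (i) gives
\[
\phi_t-\phi_s\equiv O_0(s)O_0(t)(\eps_0(t)-\eps_0(s))/\pi(s,t).
\]
By Lemma \ref{lem:cov} (ii), $\Var(W^*(t)-W^*(s))\le C2^{-j\vartheta}$. The largest increment of level $j$ therefore has expectation at most $C\sqrt j\,2^{-j\vartheta/2}$. Dyadic chaining gives both continuity statements.

By \eqref{e:ip}, every $\eps_0(s)$ is orthogonal to all variables $a\tilde h$ with $\E a=0$. Their closed span contains $\phi_t-\Pi\phi_t-\eps_0(t)$, so $\sigma_\eps\preceq\sigma^*$. The inequality $\sigma^*\preceq\sigma$ is immediate from \eqref{e:sigma}.
\end{proof}

\subsection{Proof: Theorem \ref{t:upper}}

In the next two lemmas the missingness pattern is non-random. All bounds are uniform over $\mathcal M(K)$ and $\mathcal E_N(K)$, and $N$ is so large that $K\le k<J$.

\begin{lem}\label{lem:fine}
With maxima taken over neighbours $s,t$ of level $j$,
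\[
\sqrt N\sum_{j=k+1}^J\max\big|\hat\Delta(s,t)-\mu(t)+\mu(s)\big|=o_\PR(1).
\]
\end{lem}

\begin{proof}
Each error has the form $N^{-1}\sum_ia_i(\eps_i(t)-\eps_i(s))$ with $0\le a_i\le K$. Let $\eps_i'(t)$ be $\eps_i(t)$ clipped at $\pm N^{1/3}$. With $m=\lceil\log^3N\rceil$, put
\[
\eps_i^\circ(t)=\E[\eps'_i(t)\mid\eta_{i-m},\ldots,\eta_{i+m}]-\E\eps'_i(t).
\]
By (A), no clipping occurs with probability $1-O(N^{-1/3})$, and $|\E\eps_i'(t)|\le C/N$. By (C), the maximum of $|\eps_i'(t)-\E\eps_i'(t)-\eps_i^\circ(t)|$ over $i\le N$ and $t\in D_J$ has expectation at most $CN2^Je^{-m/K}$. Replacing $\eps$ by $\eps^\circ$ thus changes the expression in the lemma by $O_\PR(JN^{-1/2})$.

Clipping and conditioning preserve the pointwise bounds from (A)--(C) up to constant factors, so Lemma \ref{lem:cov} (ii) applies to $\eps^\circ$. Group the summands into blocks of length $2m$. The odd blocks are independent, as are the even ones, and each block sum is bounded by $CmN^{1/3}$. By Bernstein's inequality and a union bound, $\sqrt N$ times the maximum of level $j$ has expectation at most
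\[
C\big(\sqrt j\,2^{-j\vartheta/2}+jmN^{-1/6}\big).
\]
The sum of these bounds over $k<j\le J$ tends to zero.
\end{proof}

Let $\xi_i$ be defined like $\hat\xi_i$, with $\E h_i$ in place of $\bar h$. The weights in \eqref{e:weights} average to one and to zero, respectively. Therefore
\[
Y_N:=N^{-1/2}\sum_{i=1}^N\xi_i=\sqrt N\binom{\hat\mu-\mu}{\hat c}.
\]
This vector has dimension $N^{o(1)}$. Let $\Omega$ be its covariance matrix.

\begin{lem}\label{lem:coarse}
We have $|\Omega|\le N^{o(1)}$ and $|\hat\Omega-\Omega|=O_\PR(N^{-1/5})$. On an extended probability space there is a vector $\Xi\sim\mathcal N(0,\Omega)$ with $|Y_N-\Xi|=O_\PR(N^{-1/13})$.
\end{lem}

\begin{proof}
Lemma \ref{lem:cov} (i) applies with $r=N^{o(1)}$. So any sum of $n$ of the variables $h_i-\E h_i$, with bounded coefficients, has variance at most $nN^{o(1)}$. This bounds $\Omega$. In both lines of \eqref{e:weights} we have $|a_i|\le C\hat p_F$, and hence
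\[
|a_i(\bar h-\E h_i)|\le C\Big|N^{-1}\sum_jO_{F+j}(h_j-\E h_j)\Big|.
\]
It follows that $\|\sum_{i\in I_l}(\hat\xi_i-\xi_i)\|_2\le N^{o(1)}$.

Put $m=k+\lceil\log^2N\rceil$ and replace $\xi_i$ by $\E[\xi_i\mid\eta_{i-m},\ldots,\eta_{i+m}]$. The $L^2$ error is smaller than any power of $1/N$. Then delete the last $2m$ terms of each batch. The resulting batch sums $V_l$ are independent, and
\begin{gather*}
\|V_l\|_4\le N^{1/4+o(1)},\qquad\Big\|V_l-\sum_{i\in I_l}\hat\xi_i\Big\|_2\le N^{o(1)},\\
\Big\|Y_N-N^{-1/2}\sum_lV_l\Big\|_2\le N^{-1/4+o(1)}.
\end{gather*}
For the first bound, split $V_l$ into $2m+1$ sums of independent terms. For the last, note that $N^{1/2+o(1)}$ terms were deleted.

There are $O(\sqrt N)$ batches. Hence $N^{-1}\sum_lV_lV_l^\top$ is within $N^{-1/4+o(1)}$, in $L^1$, of both $\hat\Omega$ and its own mean $\Omega'$. Also $|\Omega'-\Omega|\le N^{-1/4+o(1)}$. This proves the claim about $\hat\Omega$.

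Yurinskii's coupling \citep[Chapter 10, Theorem 10]{pollard} approximates a sum of independent centred vectors $\zeta_l\in\R^d$ by a Gaussian vector with the same covariance. The error exceeds $3\delta$ with probability at most $Cb(1+|\log b|/d)$, where $b=d\delta^{-3}\sum_l\E|\zeta_l|^3$. For $\zeta_l=V_l/\sqrt N$ and $\delta=N^{-1/13}$, we get $b\le N^{3/13-1/4+o(1)}\to0$. Changing the covariance from $\Omega'$ to $\Omega$ costs $O_\PR(N^{-1/8+o(1)})$, because $|\Omega^{1/2}-\Omega'^{1/2}|\le|\Omega-\Omega'|^{1/2}$.
\end{proof}

\begin{proof}[Proof of part i)]
Take any sequence of laws in $\mathcal M(K)$ and patterns in $\mathcal E_N(K)$. Define $A$ from $\Omega$ as in \eqref{e:A}. Since $2^k=N^{o(1)}$, we have $|A|\le N^{o(1)}$ and $|\hat A-A|=O_\PR(N^{-1/6})$. Let $W_N=A\Xi$ on $D_k$, and interpolate it linearly. By Lemma \ref{lem:coarse},
\begin{equation}\label{e:coarse}
\max_{D_k}|\sqrt N(\hat\mu^*-\mu)-W_N|=o_\PR(1),\qquad|\hat A\hat\Omega\hat A^\top-A\Omega A^\top|=O_\PR(N^{-1/7}).
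\end{equation}

\emph{Tightness.} Ridge coefficients minimize the penalized variance. Hence, for all vectors $y$ and $\beta$,
\begin{equation}\label{e:ridge}
\Var(y^\top W_N)\le N\Var(y^\top\hat\mu-\beta^\top\hat c)+2^{-k}|\beta|^2.
\end{equation}
The choice $\beta=0$ gives $\Var W_N(t)\le C$. Let $s,t$ be neighbours of level $j\in[K,k]$, and let $\hat c_s,\hat c_t$ be their two required contrasts in $\mathcal D_N$. Then
\[
\hat\Delta(s,t)=\hat\mu(t)-\hat\mu(s)+\frac{\hat c_t}{\hat\pi(t)\hat\pi(s,t)}-\frac{\hat c_s}{\hat\pi(s)\hat\pi(s,t)}.
\]
Now \eqref{e:ridge} and Lemma \ref{lem:cov} (ii) give $\Var(W_N(t)-W_N(s))\le C2^{-j\vartheta}$. Chaining as in Lemma \ref{lem:cont} shows that $(W_N)$ is tight in $\mathcal C[0,1]$. The interpolation error of $\mu$ on $D_J$ is at most $K2^{-J/K}=o(N^{-1/2})$. Together with \eqref{e:coarse} and Lemma \ref{lem:fine}, this yields
\begin{equation}\label{e:sup}
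|\sqrt N(\hat\mu^*-\mu)-W_N|_\infty=o_\PR(1).
\end{equation}

\emph{Non-degeneracy.} Let $E_t=N^{-1/2}\sum_{i=1}^N\eps_i(t)$ for $t\in D_k$. By Lemma \ref{lem:cov} (i), the covariance of $E_t$ with a coordinate of $Y_N$ equals
\[
\Big(N^{-1}\sum_ia_i\Big)\sum_l\E[\tilde h\,\eps_l(t)]+O(N^{-1+o(1)}).
\]
The first factor is one for $\hat\mu(t)$ and zero for all contrasts. Consequently,
\[
\Var W_N(t)\ge2\Cov((AY_N)(t),E_t)-\Var E_t=\sigma_\eps(t,t)+o(1).
\]
By (D) and Lemma \ref{lem:cov} (ii), $\liminf_N\max_t\Var W_N(t)\ge1/K$.

\emph{Conclusion.} Every subsequence has a further subsequence along which $W_N$ converges weakly to a non-zero centred Gaussian element $W_\infty$, and the covariances converge. By \eqref{e:sup}, $\sqrt N(\hat\mu^*-\mu)\overset d\to W_\infty$. By \eqref{e:coarse}, and since the dimension is $N^{o(1)}$, the vector $\widehat W$ can be coupled given the data with a copy of $W_N$, with error $o_\PR(1)$. So $\hat q$ converges in probability to the $(1-\alpha)$-quantile of $|W_\infty/w|_\infty$. The coverage probability therefore tends to $1-\alpha$.
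\end{proof}

\begin{proof}[Proof of part ii)]
There are only countably many sets $F$. Hence there are sets $\mathcal E_N'\subset\mathcal E_N(K)$ with $Q_N(\mathcal E'_N)\to1$ on which $\hat p_F\to p_F$ uniformly, for each $F$. We condition on any sequence of patterns from these sets.

The covariance of two fixed coordinates of $Y_N$ is
\[
\sum_l\Big(N^{-1}\sum_ia_ia'_{i+l}\Big)\Cov_{Q_N}(h_0,h_l').
\]
For each $l$, the first factor converges because $O_FO_{F'}=O_{F\cup F'}$. The second converges by weak convergence and (A). By dominated convergence, the sum tends to the corresponding inner product \eqref{e:ip} between variables of the form $\phi_t$ or $(p_FO_B-p_BO_F)\tilde h$.

Variables of the latter form span a dense subspace of $\mathcal K$. Indeed, a weight that vanishes unless $O_F=1$ is a linear combination of the $O_B$ with $B\supset F$. If it has mean zero, it is almost surely a combination of the $p_FO_B-p_BO_F$. A shift moves all sites to non-negative days, and Lemma \ref{lem:cov} (iii) reduces $h$ to the countable set.

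Now apply \eqref{e:ridge} with fixed, finitely supported $y$ and $\beta$, and take the infimum over $\beta$. This gives
\begin{equation}\label{e:usc}
\limsup_N\Var(y^\top W_N)\le y^\top\Sigma^*y.
\end{equation}
Every limit $W_\infty$ in the proof of part i) thus has covariance $\preceq\sigma^*$. Anderson's inequality gives both claims.
\end{proof}

\begin{proof}[Proof of part iii)]
It remains to show that equality holds in \eqref{e:usc}, in probability. Let the pattern be random, so that $A$ is a function of finitely many indicators. Put
\[
\zeta=\I\{\mathcal E_N(K)\}\,y^\top AY_N,\qquad v_N=\E[\zeta^2\mid O].
\]
The weights of each contrast in $\zeta$ sum to zero, and those of $\hat\mu(t_j)$ sum to $\sqrt Ny_j\I\{\mathcal E_N(K)\}$. By Lemma \ref{lem:transfer} (i), $\zeta\equiv\sqrt N\,\PR(\mathcal E_N(K))\,y^\top\phi$.

Take $M=N+\lceil\sqrt N\rceil$. The coefficients in $\zeta$ are polynomially bounded, so Lemma \ref{lem:cov} (i) gives $\sum_{l\ne0}|\E[\zeta T^{lM}\zeta]|\to0$. By Lemma \ref{lem:transfer} (ii),
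\[
N\,\PR(\mathcal E_N(K))^2\,y^\top\Sigma^*y\le\|\zeta\|_\HH^2\le M(\E v_N+o(1)).
\]
Thus $\liminf\E v_N\ge y^\top\Sigma^*y$. The variables $v_N$ are bounded by \eqref{e:ridge}, and $v_N\le y^\top\Sigma^*y+o_\PR(1)$ by \eqref{e:usc}. Hence $v_N\to y^\top\Sigma^*y$ in probability. Shrink the sets $\mathcal E_N'$ so that this convergence is uniform on them, for each finitely supported rational $y$. Then every limit $W_\infty$ has the law of $W^*$.
\end{proof}

\subsection{Proof: Theorem \ref{t:lower}}

Part ii) follows from part i), applied to the midpoint of the band. To prove part i), let $P\in\mathcal P(K)$. Choose $t_1,\ldots,t_d\in D$ and $\gamma\in(0,1)$ such that the box $\mathcal B=\prod_j[-xw(t_j),xw(t_j)]$ satisfies
\begin{equation}\label{e:box}
\mathcal N\big(0,\Sigma^*/(1+\gamma)\big)(\mathcal B)\le\Phi^*(x)+\delta.
\end{equation}
In this proof, constants may also depend on $d$ and $\gamma$. The integer $n\ge K$ is large, and $D_n$ contains all $t_j$.

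\medskip\noindent\textbf{Step 1: A finite alphabet.}
Let $\mathcal A=2^{-n}\Z\cap[-n,n]$, and let $[\,\cdot\,]_n$ denote clipping at $\pm n$. For $u\in\Z\times D_n$, round $X(u)$ to
\[
2^{-n}\big\lfloor2^n[X(u)]_n+U_u\big\rfloor,
\]
where the $U_u$ are independent and uniform on $(0,1)$. Independently at each site, with probability $8^{-n}$, replace the result by a uniform element of $\mathcal A$. Call the outcome $Z(u)$. It has the following properties.
\begin{itemize}
\item Every configuration on a finite set of sites has positive probability.
\item $\|Z(u)-[X(u)]_n\|_2\le C2^{-n}$ and $\E\max_t|Z(0,t)|^4\le C$.
\item $\E[Z(u)\mid X]=\psi_n(X(u))$, where $\psi_n=(1-8^{-n})[\,\cdot\,]_n$.
\item With the same auxiliary variables, inputs $x_1,x_2$ give outputs with $\E|Z_1-Z_2|\le|x_1-x_2|$. Hence $\PR(Z_1\ne Z_2)\le2^n|x_1-x_2|$.
\end{itemize}

\medskip\noindent\textbf{Step 2: A penalized problem for one block.}
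Fix $\ell\ge n^2$, and put $B=\{1,\ldots,\ell\}\times D_n$ and $\tau=\tau_\ell=e^{-\gamma\ell/(4K)}$. Let $R$ be the law of $Z=Z_B$, and $\nu$ the law of the observed set $S=\{u\in B:O(u)=1\}$. A function $f(S,z)$ on $\operatorname{supp}\nu\times\mathcal A^B$ is \emph{observable} if it depends on $z$ only through $z_S$. Define $\R^d$-valued functions by
\[
f^0_j(S,z)=\frac1{\sqrt\ell}\sum_{i=1}^\ell\frac{\I\{(i,t_j)\in S\}}{\pi(t_j)}\{z(i,t_j)-\E Z(0,t_j)\},\qquad b(z)=\E_\nu f^0(S,z).
\]
Thus $b_j(z)=\ell^{-1/2}\sum_i\{z(i,t_j)-\E Z(0,t_j)\}$. Among all observable $f$ with $\E_\nu f(S,z)=b(z)$ for every $z$, choose one that minimizes
\begin{equation}\label{e:pen}
\E_R\Big[v+\frac\tau2v^2\Big],\qquad\text{where }v(z)=\E_\nu|f(S,z)|^2.
\end{equation}
A minimizer exists, because the problem is finite-dimensional and coercive. For the competitor $f^0$ we have $\E_Rv\le C$, by Lemma \ref{lem:cov} (i) applied to $\psi_n$, and $v\le Cn^2\ell\le C\ell^2$. So the minimizer satisfies
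\begin{equation}\label{e:mom}
\E_Rv+\tau\E_Rv^2\le C.
\end{equation}

Define the tilted law $R'=(1+\tau v)R/(1+\tau\E_Rv)$. The first-order condition for \eqref{e:pen} says that each $f_j$ is orthogonal in $L^2(\nu\otimes R')$ to all observable $e$ with $\E_\nu e(S,\cdot)=0$. Consider the map $g\mapsto\E_{R'}[g\mid Z_S]$ from $L^2(R')$ to the observable functions. Its adjoint is $e\mapsto\E_\nu e(S,\cdot)$. In finite dimension, the orthogonal complement of the kernel of the adjoint is the range. Hence there are a function $g_\ell:\mathcal A^B\to\R^d$ with $\E_{R'}g_\ell=0$ and a constant vector $b_0$ such that
\[
s_\ell(S,Z):=\E_{R'}[g_\ell\mid Z_S]=f(S,Z)-b_0.
\]
Let $\Gamma_\ell=\E_{\nu\otimes R'}[s_\ell s_\ell^\top]$. Since $f$ is observable and averages to $b$,
\begin{equation}\label{e:deriv}
\E_{R'}[b\,g_\ell^\top]=\E_{\nu\otimes R'}[f\,g_\ell^\top]=\E_{\nu\otimes R'}[f\,s_\ell^\top]=\Gamma_\ell.
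\end{equation}
Put $\tilde f(S,z)=f(S,z)-\E_Rf(S,Z)$. By \eqref{e:mom}, $R\le(1+C\tau)R'$. Centring minimizes second moments, and so
\begin{equation}\label{e:Gamma}
\E_{\nu\otimes R}[\tilde f\tilde f^\top]\preceq(1+C\tau)\Gamma_\ell,\qquad\operatorname{tr}\Gamma_\ell\le\E_{R'}v\le C.
\end{equation}

\medskip\noindent\textbf{Step 3: Transfer to the uncut series.}
We claim that, as $n\to\infty$ and uniformly in $\ell\ge n^2$,
\begin{equation}\label{e:key}
\Sigma^*\preceq(1+\gamma)\Gamma_\ell+o(1)\,\mathrm{Id}.
\end{equation}

The functions $\I\{z_F=z'\}$, with $F\subset B$ and $z'\in(\mathcal A\setminus\{0\})^F$, form a basis of the functions on $\mathcal A^B$. Those with $F\subset S$ form a basis of the functions of $z_S$. Expand
\[
f(S,z)-f^0(S,z)=\sum_{F,z'}a_{F,z'}(S)\,\I\{z_F=z'\}.
\]
The coefficients vanish unless $F\subset S$. They have mean zero, because the left side has $\nu$-mean zero for every $z$. Moreover, $\PR(Z_F=z'\mid X)$ is a Lipschitz function of $X_F$. It follows that $\E[\tilde f-f^0\mid X,O]$ is a sum of contrasts. Thus
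\[
\E[\tilde f\mid X,O]\equiv\sqrt\ell\,\phi^{(n)},
\]
where $\phi^{(n)}$ is defined like $\phi$, with $\psi_n(X_0(t_j))$ in place of $X_0(t_j)$. By Lemma \ref{lem:cov} (iii), $\phi^{(n)}\to\phi$ in $\HH$.

Let $|y|=1$, $\zeta=y^\top\tilde f(S,Z)$, $m=\lceil\gamma\ell\rceil$ and $M=\ell+m$. Conditioning on $(X,O)$ reduces the variances of partial sums. Lemma \ref{lem:transfer} (ii) therefore gives
\begin{equation}\label{e:cross}
y^\top\Sigma^*y\le\frac M\ell\Big(\E\zeta^2+2\sum_{l\ge1}|\E[\zeta T^{lM}\zeta]|\Big)+o(1).
\end{equation}

Let $R_l$ be the joint law of $Z_B$ and $Z_{B+lM}$. The two blocks are more than $lm$ days apart. Replace the inputs $X(u)$ by their approximations from (C) with radius $\lfloor lm/2\rfloor$. This makes the blocks independent. By the last property in Step 1, the total variation norm satisfies
\[
\|R_l-R\otimes R\|_{\mathrm{TV}}\le C\ell\,4^ne^{-lm/(2K)}.
\]
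Now integrate out the missingness, and put
\[
H_l(z,z')=\E\big[y^\top\tilde f(S,z)\;y^\top\tilde f(T^{lM}S,z')\big].
\]
By the independence of $O$ and $Z$, we have $\E[\zeta T^{lM}\zeta]=\int H_l\,dR_l$. By the centring of $\tilde f$, we have $\int H_l\,d(R\otimes R)=0$. Also $H_l(z,z')^2\le\tilde v(z)\tilde v(z')$ with $\tilde v=2v+2\E_Rv$. By \eqref{e:mom}, $H_l^2$ has integral at most $C/\tau$ under both $R_l$ and $R\otimes R$. The Cauchy--Schwarz inequality with respect to $|R_l-R\otimes R|$ yields
\[
\sum_{l\ge1}|\E[\zeta T^{lM}\zeta]|\le C\sum_{l\ge1}\big(\tau^{-1}\ell\,4^ne^{-lm/(2K)}\big)^{1/2}\le C2^n\sqrt\ell\,e^{-\gamma\ell/(8K)}.
\]
This tends to zero uniformly in $\ell\ge n^2$. Now \eqref{e:key} follows from \eqref{e:Gamma} and \eqref{e:cross}.

\medskip\noindent\textbf{Step 4: A stationary submodel.}
Let $\Lambda=\{n^2,\ldots,n^4\}$. Choose $r_n>0$ such that $\sqrt\ell|\theta^\top g_\ell|\le\tau_\ell$ for all $|\theta|\le r_n$ and $\ell\in\Lambda$. For such $\theta$ and $\ell$,
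\begin{equation}\label{e:tilt}
R_{\ell,\theta}:=(1+\sqrt\ell\,\theta^\top g_\ell)R'\ge(1-C\tau_\ell)R .
\end{equation}
Start a new block on each day independently with probability $n^{-3}$. Given these cuts, fill the blocks independently. A block of length $\ell\in\Lambda$ receives the law $R_{\ell,\theta}$, and any other block receives the law of a stretch of $Z$. Interpolate each day linearly between the points of $D_n$. This defines a stationary series of continuous curves.

Independently of this series, draw $O$ from $P$. Keep its values on $D_n$, and declare the interior of a cell observed exactly when both endpoints are observed. Call the joint law $Q_{n,\theta}$. We show that $Q_{n,\theta}\in\mathcal P(K')$ for all large $n$, with $K'$ independent of $n$ and $\theta$.

We need a representation by i.i.d.\ innovations. Attach to day $i$ the variable $\eta_i$, its cut indicator, its auxiliary variables from Step 1, a uniform variable, and two spare sequences of independent copies of $\eta_0$. For a block $\{i_1,\ldots,i_2\}$, extend $\eta_{i_1},\ldots,\eta_{i_2}$ to the left by the first spare sequence of day $i_1$, and to the right by the second spare sequence of day $i_2$. Apply $G$ and the rounding of Step 1. Given the cuts, this produces independent stretches of $Z$. By \eqref{e:tilt}, the law $R_{\ell,\theta}$ is obtained by redrawing the block from a suitable law with probability $C\tau_\ell$. We use the uniform variable of day $i_1$ for this.

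Before redrawing, day $0$ has the law of $Z(0,\cdot)$. It is redrawn with probability at most $Ce^{-n^2/C}$, and all values lie in $[-n,n]$. By Step 1, (A) and (B) hold on $D_n$ with uniform constants.

For (C), condition on the new innovations of the days $-m,\ldots,m$. They determine the entries $-m,\ldots,m$ of the extended sequence for the block that contains day $0$. So they determine the value before redrawing up to an $L^1$ error of $Ke^{-m/K}$. They also determine whether this block has length at most $m$ and, in that case, the outcome of the redrawing. The remaining error is at most
\[
2n\max_{\ell\in\Lambda,\,\ell>m}C\tau_\ell\le C\sup_{\ell>m}\sqrt\ell\,\tau_\ell\le Ce^{-m/C}.
\]
Linear interpolation preserves (A)--(C) up to constant factors.

On a fixed set of days, cuts and redrawings have vanishing probability as $n\to\infty$. Hence the law of each $X_F$ converges to its law under $P$, uniformly in $|\theta|\le r_n$. By dominated convergence, so does $\sigma_\eps(t,t)$ for $t\in D$. This gives (D).

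The new missingness scheme is a function of the old one, so it is stationary and ergodic. It lies in $\mathcal E_N(K)$ whenever the old one does, since neighbours of level $j>n$ belong to a common cell of $D_n$. This gives (E). Finally, each $\hat p_F$ is unchanged once $n$ is large. We conclude that
\begin{equation}\label{e:conv}
Q_{n_N,\theta_N}\to P\qquad\text{whenever }n_N\to\infty\text{ and }|\theta_N|\le r_{n_N}.
\end{equation}

\medskip\noindent\textbf{Step 5: The information bound.}
Fix $n$. Let $\kappa_\ell$ be the probability that the block containing day $0$ has length $\ell$, and put $\Gamma^{(n)}=\sum_{\ell\in\Lambda}\kappa_\ell\Gamma_\ell$. Given the length, the position of day $0$ in its block is uniform. By \eqref{e:deriv}, the mean $\mu_\theta$ of $Q_{n,\theta}$ therefore satisfies
\begin{equation}\label{e:shift}
(\mu_\theta(t_j)-\mu_0(t_j))_{j\le d}=\Gamma^{(n)}\theta .
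\end{equation}

Reveal to the statistician the cuts, the process $O$, and the observed grid values in all blocks that meet $\{1,\ldots,N\}$. The actual data are a function of these. The likelihood ratio with respect to $\theta=0$ is the product of the factors $1+\sqrt\ell\,\theta^\top s_\ell$ over those blocks whose length lies in $\Lambda$.

Given the cuts and $O$, the scores $\sqrt\ell\,s_\ell$ are independent, centred and bounded. The cuts are i.i.d.\ and independent of $O$, so the pair is ergodic. By the ergodic theorem, the sum of the conditional covariances of the scores, divided by $N$, converges to $\Gamma^{(n)}$. A Taylor expansion and Lindeberg's theorem show that the model is locally asymptotically normal with information $\Gamma^{(n)}$.

Restrict $\theta$ to the range of $\Gamma^{(n)}$. By \eqref{e:shift}, the efficient limit law for $(\mu(t_j))_j$ is $\mathcal N(0,\Gamma^{(n)})$. Apply the local asymptotic minimax theorem \citep[Theorem 3.11.5]{vw} with the loss $\I\{\cdot\notin\mathcal B\}$. It provides a finite set $\Theta_n$ such that, for all sufficiently large $N$,
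\begin{equation}\label{e:lam}
\min_{\theta\in\Theta_n/\sqrt N}Q_{n,\theta}\big(\sqrt N(\tilde\mu(t_j)-\mu_\theta(t_j))_j\in\mathcal B\big)\le\mathcal N(0,\Gamma^{(n)})(\mathcal B)+\frac1n .
\end{equation}
Let $n=n_N\to\infty$ so slowly that \eqref{e:lam} holds and that its minimizer $\theta_N$ satisfies $|\theta_N|\le r_{n_N}$. By \eqref{e:conv}, $Q_N=Q_{n_N,\theta_N}\to P$.

The block containing day $0$ has length of order $n^3$ in probability, so $\sum_{\ell\in\Lambda}\kappa_\ell\to1$. By \eqref{e:Gamma} and \eqref{e:key}, the matrices $\Gamma^{(n)}$ are bounded, and all their limit points dominate $\Sigma^*/(1+\gamma)$. The portmanteau theorem, Anderson's inequality and \eqref{e:box} show that the right side of \eqref{e:lam} has limit superior at most $\Phi^*(x)+\delta$. \qed

\subsection{Proof: Theorem \ref{t:strict}}

The first statement follows from Lemma \ref{lem:cont} and Anderson's inequality. For the second, let $c_0>0$ be the infimum in \eqref{e:spec}, and suppose that $\sigma=\sigma^*$. Then every $\phi_t$ is orthogonal to $\mathcal K$.

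Let $s,t$ be neighbours of level $j\ge K$. Put $p=\PR(O_0(s)\ne O_0(t))$ and $\Delta=\eps_0(t)-\eps_0(s)$. For $r\in\{s,t\}$, define
\[
a_r=\frac{O_0(r)}{\pi(r)}-\frac{O_0(s)O_0(t)}{\pi(s,t)},\qquad b=a_t-a_s=\frac{O_0(t)}{\pi(t)}-\frac{O_0(s)}{\pi(s)}.
\]
These weights are bounded by $K$. We have $\E|a_r|=2(\pi(r)-\pi(s,t))/\pi(r)\le2Kp$, $\E|b|\le4Kp$ and $\E b^2\ge p$. The variable $a_t\eps_0(t)-a_s\eps_0(s)$ belongs to $\mathcal K$. Its orthogonality to $\phi_t-\phi_s$ reads
\[
0=\Big\langle b\,\eps_0(t)+\frac{O_0(s)}{\pi(s)}\Delta,\ b\,\eps_0(t)+a_s\Delta\Big\rangle.
\]
The term $\|b\,\eps_0(t)\|_\HH^2$ is the integral of the series in \eqref{e:spec} against the spectral measure of $(T^lb)_l$. It is thus at least $c_0\E b^2\ge c_0p$. Each of the other three terms contains $\Delta$ and a weight with $L^1$ norm at most $Cp$. By Lemma \ref{lem:cov} (ii), they are bounded by $Cp2^{-j\vartheta}$. Hence $p=0$ at all sufficiently fine levels. This implies $O_0(s)=O_0(t)$ almost surely for all $s,t\in D$, contrary to the assumption.

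We may therefore write $W\overset d=W^*+V$, where $V$ is an independent Gaussian process with $\Var V(t_0)>0$ for some $t_0$. By Anderson's inequality,
\[
\PR\big(\sup\nolimits_D|W^*+V|/w\le q^*\mid V\big)\le1-\alpha .
\]
The inequality is strict when $|V(t_0)|$ is large, which happens with positive probability. So $\PR(\sup_D|W|/w\le q^*)<1-\alpha$, and right-continuity gives $q>q^*$. \qed

\subsection{Proof: Theorem \ref{t:gauss}}

Call a finite sum $\zeta=\sum_ua_u\eps(u)$ a \emph{linear statistic} if each weight $a_u$ vanishes unless $O(u)=1$. Put $L_\zeta(g)=\sum_u\E a_u\,g(u)$. We first show that
\begin{equation}\label{e:dual}
\|g\|_*^2=\sup_\zeta\big\{2L_\zeta(g)-\|\zeta\|_\HH^2\big\},
\end{equation}
with the supremum taken over linear statistics.

By definition, $\|g\|_*^2$ is the supremum of $2\sum_jy_jg(t_j)-y^\top\Sigma^*y$ over all $y$ and all finite subsets of $D$. By Lemma \ref{lem:transfer} (i), a linear statistic satisfies $\zeta\equiv y^\top\phi$ with $y_j=\sum_i\E a_{(i,t_j)}$. Then $L_\zeta(g)=\sum_jy_jg(t_j)$ and $\|\zeta\|_\HH^2\ge y^\top\Sigma^*y$. This proves ``$\ge$'' in \eqref{e:dual}.

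Conversely, in a contrast $a\tilde h$, split $\tilde h$ into its linear regression on $X_F$ and a residual. The residual is uncorrelated with every $\eps(u)$, because $\E[\eps(u)\mid X_F]$ is affine in $X_F$. Its product with $a$ is thus orthogonal in $\HH$ to all linear statistics. Hence the distance of $y^\top\phi$ from $\mathcal K$ is approached by linear contrasts. This proves ``$\le$''.

Fix a linear statistic $\zeta$. In the definition of $I_N(g)$, use the coefficients of the sum of those shifts of $\zeta$ whose sites lie in the days $1,\ldots,N$. The ergodic theorem and the summability of the autocovariances give
\[
\liminf_NI_N(g)/N\ge2L_\zeta(g)-\|\zeta\|_\HH^2\quad\text{almost surely.}
\]
By \eqref{e:dual}, $\liminf_NI_N(g)/N\ge\|g\|_*^2$ almost surely. This settles part i) if $\|g\|_*=\infty$.

For the upper bound, restrict $c$ to the grid $D_j$ and to $|c_u|\le j$, and let $j\to\infty$. By monotone convergence, $\E I_N(g)=\sup_\zeta\{2L_\zeta(g)-\E\zeta^2\}$, where $\zeta$ ranges over linear statistics on the days $1,\ldots,N$. Let $m=\lceil\sqrt N\rceil$ and $M=N+m$. Conditioning on $O$ shows that $|\E[\zeta T^{lM}\zeta]|\le\varrho(lm)\E\zeta^2$ for $l\ge1$. By Lemma \ref{lem:transfer} (ii),
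\[
\|\zeta\|_\HH^2\le M_N\,\E\zeta^2,\qquad M_N=M\Big(1+2\sum_{l\ge1}\varrho(lm)\Big)=N(1+o(1)).
\]
Rescaling $\zeta$ in \eqref{e:dual} gives $\E I_N(g)\le M_N\|g\|_*^2$. Combined with the almost sure lower bound and $I_N(g)\ge0$, this implies $I_N(g)/N\to\|g\|_*^2$ in $L^1$. Part i) follows.

For part ii), choose $t_1,\ldots,t_d$ as in \eqref{e:box}, and shift the mean by $g_\theta=\sum_j\theta_j\sigma^*(t_j,\cdot)$. Then $\|g_\theta\|_*^2=\theta^\top\Sigma^*\theta$ and $(g_\theta(t_j))_j=\Sigma^*\theta$. Given $O$, the experiment is a Gaussian shift. By part i) and polarization, its information matrix divided by $N$ converges to $\Sigma^*$ in probability. The model is thus locally asymptotically normal, with efficient limit law $\mathcal N(0,\Sigma^*)$. The local asymptotic minimax theorem gives the bound as in \eqref{e:lam}, since $\delta>0$ is arbitrary. By Lemma \ref{lem:cont} the functions $g_\theta$ are H\"older continuous, so the shifted laws satisfy $Q_N\to P$. \qed

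\end{document}
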